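\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\one{\mathbf 1}
\def\MM{\mathsf M}
\def\tO{\widetilde O}
\def\gap{\operatorname{gap}}

\title{Sample Average Approximation for Wasserstein Barycenters\\
with Less Than One Pass over the Cost Matrix per Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The population Wasserstein barycenter of a random measure on $n$ points can be computed by Stochastic Approximation (SA) or by Sample Average Approximation (SAA). For precision $\e$, Dvinskikh proved the total complexity bounds $\tO(n^3/\e^2)$ for the SA and $\tO(n^{2.5}/\e^5)$ for the SAA. Nearly linear time transport solvers reduce the SA bound to $\tO(n^2/\e^2)$, which is the cost of reading the cost matrix once per sampled measure.

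We show that the SAA can go polynomially below this bound, for arbitrary costs and distributions. Our first algorithm needs only $\tO(1/\e)$ products of an $n\times n$ matrix with an $n\times\tO(1/\e^2)$ matrix. With current bounds on matrix multiplication, this is $n^{2+o(1)}/\e$ arithmetic operations for $\e\ge n^{-1/4}$, and it improves the exponent of $n^2/\e^2$ for every $\e=n^{-a}$ with $0<a\le 0.85$. Our second algorithm uses only words of $O(\log n)$ bits and runs in time $\tO(n^2/\e^{3/2})$ for $\e\ge n^{-c}$, where $c>0$ is an absolute constant. For entropy-regularized barycenters, we lower the SAA bound $\tO(n^4/(\gamma\e)^2)$ to $\tO(n^2/(\gamma\e)^{3/2})$, and to $n^{2+o(1)}/\sqrt{\gamma\e}$ when $\gamma\e\ge n^{-1/2}$.
\end{abstract}

\section{Introduction}

A Wasserstein barycenter is an average of histograms that respects the geometry of their support. Let $\Delta_n$ be the probability simplex, $C\in\R_+^{n\times n}$ a cost matrix, and $h(x)=\la x,\log x\ra$ the negative entropy. For $p,q\in\Delta_n$, optimal transport (OT) and its entropic regularization \cite{cuturi} are
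\[
W(p,q)=\min_{\pi\in U(p,q)}\la C,\pi\ra,\qquad
W_\gamma(p,q)=\min_{\pi\in U(p,q)}\{\la C,\pi\ra+\gamma h(\pi)\},
\]
where $U(p,q)=\{\pi\in\R_+^{n\times n}:\pi\one=p,\ \pi^\top\one=q\}$. The population barycenters, or Fr\'echet means, of a distribution $\PP$ on $\Delta_n$ are the solutions of
\begin{align}
&\min_{p\in\Delta_n}W(p)\triangleq\E_{q\sim\PP}W(p,q),\label{eq:pop}\\
&\min_{p\in\Delta_n}W_\gamma(p)\triangleq\E_{q\sim\PP}W_\gamma(p,q).\label{eq:popreg}
\end{align}
An algorithm is given $C$ and independent samples from $\PP$. It must return an \emph{$\e$-solution}, that is, a point whose objective value is within $\e$ of the minimum. We normalize $\|C\|_\infty\triangleq\max_{i,j}C_{ij}\le1$. For general $C$, replace $\e$ and $\gamma$ in all bounds by $\e/\|C\|_\infty$ and $\gamma/\|C\|_\infty$.

\medskip
\textbf{Background on the SA and the SAA.}
The SA takes one gradient step for each sampled measure. The SAA draws $m$ measures in advance and minimizes the empirical objective. The SA is usually regarded as the cheaper approach \cite{nemirovski}. Dvinskikh \cite{dvinskikh} compared the two for barycenters. For \eqref{eq:pop} she obtained the total complexity $\tO(n^3/\e^2)$ for the SA, and $\tO(n^4/\e^4)$ and $\tO(n^{2.5}/\e^5)$ for two versions of the SAA. She also noted that the solver of \cite{dt} reduces the last bound to $\tO(n^2/\e^5)$. These bounds favor the SAA when $\e\gg n^{-1/3}$.

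The SA bound of \cite{dvinskikh} charges $\tO(n^3)$ for each OT problem. With the high-precision $\tO(n^2)$ solver of \cite{brand} it becomes
\begin{equation}\label{eq:baseline}
\tO(n^2/\e^2),
\end{equation}
and the advantage of the SAA disappears. To our knowledge, \eqref{eq:baseline} is the best bound for \eqref{eq:pop} that follows from the literature. It is also a natural barrier, because $\Omega(1/\e^2)$ measures are necessary. Indeed, let $C_{ij}=\one[i\ne j]$, and let $q$ be one of two Dirac measures with probabilities $\frac12\pm2\e$. Then an $\e$-solution reveals the sign of the bias. So any improvement of \eqref{eq:baseline} must spend less than one pass over $C$ on an average measure.

\subsection{Contribution and Related Work}

\textbf{The SA and the SAA approaches.}
We give two implementations of the SAA that are polynomially faster than \eqref{eq:baseline}. Both exploit the fact that the $m$ transport problems are available together and share their cost matrix. Neither makes any assumption on $\PP$ or on the structure of $C$.
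\begin{itemize}
\item We first count arithmetic operations, as in \cite{dvinskikh}. Theorem~\ref{th:arith} gives the bound $n^{2+o(1)}/\e$ for $\e\ge n^{-1/4}$, and it improves on \eqref{eq:baseline} down to $\e=n^{-0.85}$.
\item We then restrict numbers to $O(\log n)$ bits. Theorem~\ref{th:word} gives the bound $\tO(n^2/\e^{3/2})$ for $\e\ge n^{-c}$. Thus the speedup is not an artifact of exact arithmetic.
\end{itemize}
Both results are asymptotic and use fast matrix multiplication. We do not improve \eqref{eq:baseline} at very high precision, such as $\e\le1/n$.

For the empirical problem, the Iterative Bregman Projections (IBP) algorithm \cite{benamou} costs $\tO(mn^2/\e^2)$ \cite{kroshnin}, and the method of \cite{dt} costs $\tO(mn^2/\e)$. The kernel method of \cite{tiapkin} treats a general $\PP$ online, with complexity of order $n^3/\e^4$ up to kernel-dependent factors.

\medskip
\textbf{Sample size.}
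For \eqref{eq:popreg} we use $\tO(1/(\gamma\e))$ measures, against $\tO(n/(\gamma\e))$ in \cite{dvinskikh}, and our confidence ball is in the $\ell_1$-norm. This step combines known tools. We separate the entropy of $p$ from the transport term, as in \cite{chizat}, and apply stability bounds \cite{shalev,kz}.

\medskip
\textbf{Acceleration of the IBP.}
Cuturi \cite{cuturi} observed that Sinkhorn iterations for several histograms form a matrix product. To benefit from this, we need a method with few iterations. It must also converge linearly, since the SAA requires a precise empirical solution. We construct one by accelerating the IBP with truncated gradients. Truncation in accelerated methods is due to Allen-Zhu and Orecchia \cite{ao}; see \cite{alow} for matrix scaling. A comparable linear rate for regularized box-simplex games is proved by another method in \cite{jjst}.

\medskip
\textbf{Penalization of the dual problem.}
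The main new construction is a barrier that measures the slack between each support point and a few random landmarks. Along the path of the penalized problem, most dual variables move almost rigidly with their landmarks. Hence only a small fraction of the rows of $C$ must be reread between two matrix products. Several ingredients are borrowed: lazy updates along a central path \cite{cls,brand}, random landmarks \cite{tz}, dyadic rebuilding \cite{bs}, and the analysis of a greedy algorithm on a random sample \cite{kkt,lmsv}.

\subsection{Preliminaries}

\textbf{Notations.}
We assume $n\ge3$ and write $[n]=\{1,\dots,n\}$. The operations $\odot$, $/$, $\exp$, $\log$ and $\min$ act entrywise on arrays. The symbol $\tO$ hides polylogarithmic factors in $n$, $1/\e$, $1/\gamma$ and $1/\alpha$, where $\alpha\le1/3$ is the failure probability. By Pinsker's inequality, $h$ is $1$-strongly convex on $\Delta_n$ in the $\ell_1$-norm.

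\medskip
\textbf{Matrix multiplication.}
In arithmetic complexity bounds, each real operation, including $\exp$ and $\log$, has unit cost. Let $\MM(n,m)$ be the cost of multiplying an $n\times n$ matrix by an $n\times m$ matrix. Clearly $\MM(n,m)=O(mn^2)$. By \cite{vxxz},
\begin{equation}\label{eq:mmold}
\MM(n,n^{0.32})=n^{2+o(1)},\qquad \MM(n,n)=O(n^{2.372}).
\end{equation}
The recent preprint \cite{uznanski}, which builds on \cite{openai} (see also \cite{li}), gives
\begin{equation}\label{eq:mmnew}
\MM(n,n^{1/2})=n^{2+o(1)},\qquad \MM(n,n^k)\le n^{1+k+1/(4k)+o(1)}\quad(k\ge1/2).
\end{equation}
We use these bounds only to turn statements about $\MM$ into explicit exponents. The ranges of $\e$ quoted above for the first algorithm come from \eqref{eq:mmnew}. For bounded precision we need only the following classical result.

\begin{theorem}[\cite{coppersmith}; see \cite{williams} for the implementation]\label{th:copp}
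If $R\le n^{0.1}$, the integer product of two $0/1$ matrices of sizes $n\times R$ and $R\times n$ can be computed in time $n^2(\log n)^{O(1)}$.
\end{theorem}

\subsection{Paper organization}
Section~\ref{sec:general} reduces a class of strongly convex stochastic problems to an empirical dual problem. Section~\ref{sec:reg} treats \eqref{eq:popreg}, and Section~\ref{sec:unreg} treats \eqref{eq:pop}. Each of these two sections ends with a comparison of the SA and the SAA.

\section{Strongly Convex Optimization Problem}\label{sec:general}

Let $Y$ be a closed convex subset of a Euclidean space and let $0<\gamma\le1$. Let $b:Y\times\Delta_n\to\R^n$ be continuous. Assume that each component $b_i$ is concave and differentiable in its first argument, and that $|b_i-b_{i'}|\le2$ for all $i,i'$. We consider
\begin{equation}\label{eq:general}
\min_{p\in\Delta_n}F(p)\triangleq\E_qf(p,q)+\gamma h(p),\qquad f(p,q)\triangleq\sup_{y\in Y}\la b(y,q),p\ra,
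\end{equation}
and assume that $f$ is bounded. For a sample $q_1,\dots,q_m$ with $m\ge3$, and for $y=(y_1,\dots,y_m)\in Y^m$, put
\begin{equation}\label{eq:dual}
\bar b(y)=\frac1m\sum_{k=1}^mb(y_k,q_k),\qquad
\Psi(y)=\gamma\log\sum_{i=1}^ne^{-\bar b_i(y)/\gamma},\qquad
p(y)=e^{-(\bar b(y)+\Psi(y)\one)/\gamma}.
\end{equation}
The function $\Psi$ is convex and $p(y)\in\Delta_n$. We will apply the following bound.

\begin{theorem}[{\cite[Theorem 1.1]{kz}}]\label{th:kz}
Let a loss $L(p,q)$ take values in $[0,M_0]$ for $p$ in a closed set $X$, and let $p^*$ minimize $\E_qL(p,q)$ over $X$. Suppose that
\[
\E_q(L(p,q)-L(p^*,q))^2\le B_0\,\E_q(L(p,q)-L(p^*,q))\qquad\text{for all }p\in X.
\]
Let $\hat p$ be the empirical minimizer. Suppose that replacing one of the $m$ samples changes $L(\hat p,q)$ by at most $\beta_0$ for every $q$. Then, with probability at least $1-\alpha$,
\[
\E_q(L(\hat p,q)-L(p^*,q))=O\big((\beta_0\log m+(M_0+B_0)/m)\log(1/\alpha)\big).
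\]
\end{theorem}

For problem \eqref{eq:general} this gives the next statement.

\begin{theorem}\label{th:saa}
Suppose that $\Psi$ attains its minimum $\Psi^*$ on $Y^m$ for every sample. With probability at least $1-\alpha$, simultaneously for all $y\in Y^m$,
\[
F(p(y))-\min_{\Delta_n}F\le O\left(\frac{\log m\,\log(1/\alpha)}{\gamma m}\right)+\sqrt{\frac{8(\Psi(y)-\Psi^*)}{\gamma}}.
\]
\end{theorem}

\begin{proof}
Let $y^*$ minimize $\Psi$ and put $\hat p=p(y^*)$. The gradient of $\Psi$ at $y^*$ equals that of the convex function $-\la\bar b(\cdot),\hat p\ra$. Hence $y^*$ maximizes $\la\bar b(\cdot),\hat p\ra$, and $(\hat p,y^*)$ is a saddle point of $\la\bar b(y),p\ra+\gamma h(p)$. So $\hat p$ is the minimizer of $\frac1m\sum_kf(p,q_k)+\gamma h(p)$. Moreover,
\[
\gamma\,{\rm KL}(\hat p,p(y))-\Psi(y)=\la\bar b(y),\hat p\ra+\gamma h(\hat p)\le-\Psi^*,
\]
so Pinsker's inequality gives
\begin{equation}\label{eq:recover}
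\|p(y)-\hat p\|_1^2\le2(\Psi(y)-\Psi^*)/\gamma.
\end{equation}

Since $|b_i-b_{i'}|\le2$, each $f(\cdot,q)$ is $1$-Lipschitz on $\Delta_n$ in the $\ell_1$-norm. The closed convex set $X=\{p\in\Delta_n:p_i\le e^{2/\gamma}p_{i'}\ \forall i,i'\}$ contains every $p(y)$. It also contains the minimizer $p^*$ of $F$: if $p_i>e^{2/\gamma}p_{i'}$, then moving a little mass from $i$ to $i'$ decreases $F$.

On $X$ the function $\gamma h$ is $1$-Lipschitz. So the loss $L=f+\gamma h$ is $2$-Lipschitz and $\gamma$-strongly convex there. After adding a function of $q$ alone, it takes values in $[0,4]$. Strong convexity gives
\[
\E_q(L(p,q)-L(p^*,q))^2\le4\|p-p^*\|_1^2\le(8/\gamma)(F(p)-F(p^*)).
\]
Suppose that replacing one sample changes $\hat p$ to $\hat p'$. Adding the strong convexity inequalities at these two minimizers gives $\gamma\|\hat p-\hat p'\|_1^2\le\frac2m\|\hat p-\hat p'\|_1$. Thus Theorem~\ref{th:kz} applies with $M_0=4$, $B_0=8/\gamma$ and $\beta_0=4/(\gamma m)$, and bounds $F(\hat p)-F(p^*)$. Finally, $F(p(y))-F(\hat p)\le2\|p(y)-\hat p\|_1$, and we use \eqref{eq:recover}.
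\end{proof}

\section{Fr\'echet Mean with respect to Entropy-Regularized Optimal Transport}\label{sec:reg}

In this section $0<\e\le\gamma\le1$, and we set $\kappa=\e/36$ and $\tau=\sqrt{\gamma\e}/24$.

\subsection{Properties of Entropy-Regularized Optimal Transport}

For $v\in\R^n$, let $T_i(v,q)=-\gamma\log\sum_jq_je^{(v_j-C_{ij})/\gamma}$. These functions are concave in $v$, and $|T_i-T_{i'}|\le1$. The semi-dual formula for entropic OT \cite{peyre} reads
\begin{equation}\label{eq:semidual}
W_\gamma(p,q)=\gamma h(p)+\gamma h(q)+\max_{v\in\R^n}\{\la p,T(v,q)\ra+\la q,v\ra\}.
\end{equation}
On the support of $q$, a maximizer satisfies $v_j=-\gamma\log\sum_ip_ie^{(T_i-C_{ij})/\gamma}$, so its entries differ by at most $1$. The objective is invariant under constant shifts of $v$. Hence some maximizer has $\|v\|_\infty\le1/2$.

We apply Section~\ref{sec:general} with $Y=\R^n$ and
\[
b_i(v,q)=T_i(v,q)+\la q,v\ra-\frac\kappa2\la q,v\odot v\ra.
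\]
By the preceding bound on the maximizer,
\begin{equation}\label{eq:bias}
0\le W_\gamma(p,q)-\gamma h(q)-\big(f(p,q)+\gamma h(p)\big)\le\kappa/8.
\end{equation}

We index the variables of $\Psi$ by $a=(k,j)$ and assign them weights $w_a=q_{kj}/m$, which sum to $1$. Variables of weight zero do not affect $\Psi$ and are ignored. Let $\la x,y\ra_w=\sum_aw_ax_ay_a$, with norm $\|\cdot\|_w$. The function $\Psi$ is $\kappa$-strongly convex in this norm, so it has a unique minimizer $v^*$. Its gradient with respect to $\la\cdot,\cdot\ra_w$ is
\begin{equation}\label{eq:grad}
g(v)=r(v)-\one+\kappa v,\qquad r_{kj}(v)=\sum_ip_i(v)\,e^{(T_i(v_k,q_k)+v_{kj}-C_{ij})/\gamma}.
\end{equation}
Note that $r>0$ and $\sum_jq_{kj}r_{kj}=1$ for each $k$. The entries of $g$ can be very large, so we use the truncation $\bar g=\min\{g,2\}$.

\begin{lemma}\label{lm:descent}
We have $\|v^*\|_\infty\le1$ and $\Psi(0)-\Psi^*\le1$. If $\kappa\|v\|_\infty\le1$, then $g=g(v)$ satisfies $\|\bar g\|_\infty\le2$ and
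\begin{equation}\label{eq:descent}
\Psi\Big(v-\frac\gamma{10}\bar g\Big)\le\Psi(v)-\frac\gamma{20}\|\bar g\|_w^2-\frac\gamma{10}\la g-\bar g,\one\ra_w.
\end{equation}
\end{lemma}

\begin{proof}
At $v^*$ we have $r_{kj}=1-\kappa v^*_{kj}$, and hence $\la q_k,v_k^*\ra=0$. If $v^*_{kj}>v^*_{kj'}+1$, this equation gives $r_{kj}<r_{kj'}$, while \eqref{eq:grad} gives $r_{kj}>r_{kj'}$. So the entries of $v_k^*$ differ by at most $1$, and $\|v^*\|_\infty\le1$. Next, $b_i(0,q)\ge0$, and Jensen's inequality gives $b_i(v,q)\le\sum_jq_jC_{ij}\le1$. Thus $\Psi(0)-\Psi^*\le1$.

For the last claim, put $\pi_{kij}=q_{kj}e^{(T_i(v_k,q_k)+v_{kj}-C_{ij})/\gamma}$. When $v$ is replaced by $v+\xi$, the term $\gamma\log\sum_i\exp(-\frac1{\gamma m}\sum_kT_i(v_k,q_k))$ of $\Psi$ changes by
\[
\gamma\log\sum_ip_i(v)\prod_k\Big(\sum_j\pi_{kij}e^{\xi_{kj}/\gamma}\Big)^{1/m}
\le\gamma\log\sum_aw_ar_ae^{\xi_a/\gamma}
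\le\gamma\sum_aw_ar_a(e^{\xi_a/\gamma}-1).
\]
Here we used the AM--GM inequality and $\sum_aw_ar_a=1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get for $\|\xi\|_\infty\le\gamma$
\[
\Psi(v+\xi)-\Psi(v)\le\sum_aw_a\Big[g_a\xi_a+\Big(\frac{r_a}\gamma+\frac\kappa2\Big)\xi_a^2\Big].
\]
The assumption $\kappa\|v\|_\infty\le1$ gives $0<r_a\le g_a+2$, and in particular $|\bar g_a|\le2$. For $\xi=-\gamma\bar g/10$, the bracket is at most
\[
-\frac\gamma{10}g_a\bar g_a+\frac\gamma{100}\Big(g_a+\frac52\Big)\bar g_a^2.
\]
In both cases $|g_a|\le2$ and $g_a>2$ we have $(g_a+\frac52)\bar g_a^2\le\frac92g_a\bar g_a$. So the bracket is at most $-\frac\gamma{20}g_a\bar g_a$. The identity $g_a\bar g_a=\bar g_a^2+2(g_a-\bar g_a)$ now gives \eqref{eq:descent}.
\end{proof}

\subsection{The SAA Approach: Accelerated IBP with Truncation}

In Algorithm~\ref{alg:ibp}, the variables are $n\times m$ matrices with one column per measure. Lines 4--6 evaluate \eqref{eq:grad} with two matrix products.

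\begin{algorithm}[ht]
\caption{Accelerated IBP with truncation}\label{alg:ibp}
\begin{algorithmic}[1]
\Require $C$, $Q=(q_1,\dots,q_m)$, $\gamma$, $\kappa$, $\tau$, $N$
\State $K\gets\exp(-C/\gamma)$, $y^0\gets0$, $z^0\gets0$
\For{$t=0,\dots,N-1$}
\State $x^t\gets(y^t+\tau z^t)/(1+\tau)$
\State $A\gets K(Q\odot e^{x^t/\gamma})$
\State $p_i\gets\prod_kA_{ik}^{1/m}$ for $i\in[n]$, then normalize $p$ to sum to $1$
\State $g^t\gets e^{x^t/\gamma}\odot K^\top\big((p\one^\top)/A\big)-\one\one^\top+\kappa x^t$, \quad $\bar g^t\gets\min\{g^t,2\}$
\State $y^{t+1}\gets x^t-\frac\gamma{10}\bar g^t$
\State $z^{t+1}\gets(1-\tau)z^t+\tau x^t-\frac\tau\kappa\bar g^t$, with entries clipped to $[-1,1]$
\EndFor
\Ensure $p(y^N)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:rate}
The iterates of Algorithm~\ref{alg:ibp} satisfy $\Psi(y^t)-\Psi^*\le2(1-\tau)^t$.
\end{lemma}

\begin{proof}
Let $\Xi=1+\gamma/(5\tau)$, and note that $\kappa\Xi\le1$. We claim that $\|x^t\|_\infty\le\Xi$ for all $t$. If this holds at step $t$, then $\|\bar g^t\|_\infty\le2$ by Lemma~\ref{lm:descent}, and
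\[
\|x^{t+1}\|_\infty\le\frac{\Xi+\gamma/5+\tau}{1+\tau}=\Xi.
\]
Hence \eqref{eq:descent} applies at every $x^t$.

Define $\mathcal E_t=\Psi(y^t)-\Psi^*+\frac\kappa2\|z^t-v^*\|_w^2$, so that $\mathcal E_0\le2$. Fix $t$, omit this index, and put $\zeta=(1-\tau)z+\tau x$. Then $\|\zeta\|_\infty\le1+\gamma/5$, so
\begin{equation}\label{eq:const}
\tau\|\zeta-v^*\|_\infty\le2.2\,\tau\le\frac\gamma{10},\qquad\text{and also}\qquad\frac{\tau^2}{2\kappa}=\frac\gamma{32}.
\end{equation}
Clipping does not increase the distance to $v^*$. Using $g-\bar g\ge0$, \eqref{eq:const} and \eqref{eq:descent}, we get
\begin{align*}
\frac\kappa2\|z^{t+1}-v^*\|_w^2
&\le\frac\kappa2\|\zeta-v^*\|_w^2-\tau\la g,\zeta-v^*\ra_w+\tau\la g-\bar g,\zeta-v^*\ra_w+\frac{\tau^2}{2\kappa}\|\bar g\|_w^2\\
&\le\frac\kappa2\|\zeta-v^*\|_w^2-\tau\la g,\zeta-v^*\ra_w+\Psi(x)-\Psi(y^{t+1}).
\end{align*}
Since $\tau(z-x)=x-y$, we have $\tau(\zeta-v^*)=\tau(x-v^*)+(1-\tau)(x-y)$. Strong convexity then gives
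\[
-\tau\la g,\zeta-v^*\ra_w\le\tau\Psi^*+(1-\tau)\Psi(y)-\Psi(x)-\frac{\tau\kappa}2\|x-v^*\|_w^2.
\]
Finally, $\|\zeta-v^*\|_w^2\le(1-\tau)\|z-v^*\|_w^2+\tau\|x-v^*\|_w^2$. These three estimates yield $\mathcal E_{t+1}\le(1-\tau)\mathcal E_t$.
\end{proof}

\begin{theorem}\label{th:reg}
Let $0<\e\le\gamma\le1$, and let $p_\gamma^*$ solve \eqref{eq:popreg}. Run Algorithm~\ref{alg:ibp} with a suitable $m=\tO(1/(\gamma\e))$ and with $N=\lceil\tau^{-1}\log(256/(\gamma\e^2))\rceil$. With probability at least $1-\alpha$, its output $p$ satisfies
\[
W_\gamma(p)-W_\gamma(p_\gamma^*)\le\e\qquad\text{and}\qquad\|p-p_\gamma^*\|_1\le\sqrt{2\e/\gamma}.
\]
The total arithmetic complexity is $\tO\big(\MM(n,m)/\sqrt{\gamma\e}\big)$.
\end{theorem}

\begin{proof}
Choose $m$ so that the first term in Theorem~\ref{th:saa} is at most $\e/2$. By Lemma~\ref{lm:rate}, the second term is at most $\e/4$. By \eqref{eq:bias}, passing from $F$ to $W_\gamma$ adds at most $\kappa/8\le\e/4$. Formula \eqref{eq:semidual} shows that $W_\gamma(\cdot)-\gamma h$ is convex, which gives the bound in the $\ell_1$-norm. Each iteration costs $2\MM(n,m)+O(mn)$ operations.
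\end{proof}

\subsection{Comparison of the SA and the SAA}

Table~\ref{tab:reg} lists the bounds for fixed $\alpha$. There, $\mathsf S\ge n^2$ denotes the cost of computing one gradient by Sinkhorn's algorithm. Even with ordinary matrix multiplication, Theorem~\ref{th:reg} improves the SAA bound of \cite{dvinskikh} for all $\e\le\gamma\le1$. In the last row, the cost is about $n^2\sqrt m$, whereas one pass over $C$ per measure would cost $n^2m$.

\begin{table}[ht]
\centering
\caption{Sample size and total complexity for problem \eqref{eq:popreg}.}\label{tab:reg}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm&Measures&Complexity\\
\midrule
Projected SGD (SA) \cite{dvinskikh}&$\tO(n/(\gamma\e))$&$\tO(n\mathsf S/(\gamma\e))$\\
Accelerated IBP (SAA) \cite{dvinskikh}&$O(n/(\gamma\e))$&$\tO(n^4/(\gamma\e)^2)$\\
\midrule
Theorem~\ref{th:reg}, ordinary products&$\tO(1/(\gamma\e))$&$\tO(n^2/(\gamma\e)^{3/2})$\\
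Theorem~\ref{th:reg} with \eqref{eq:mmnew}, $\gamma\e\ge n^{-1/2}$&$\tO(1/(\gamma\e))$&$n^{2+o(1)}/\sqrt{\gamma\e}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Fr\'echet Mean with respect to Optimal Transport}\label{sec:unreg}

\subsection{The SAA Approach}

Our first bound for problem \eqref{eq:pop} follows by choosing the regularization parameter.

\begin{theorem}\label{th:arith}
For every $C\in[0,1]^{n\times n}$, every $\PP$ and every $\e\in(0,1)$, an $\e$-solution of \eqref{eq:pop} can be computed with probability at least $1-\alpha$ from $m=\tO(1/\e^2)$ measures in
\[
\tO\big(\MM(n,m)/\e\big)
\]
arithmetic operations. By \eqref{eq:mmnew}, this is $n^{2+o(1)}/\e$ when $\e\ge n^{-1/4}$ and $\alpha$ is fixed.
\end{theorem}

\begin{proof}
We have $0\le W(p,q)-W_\gamma(p,q)\le2\gamma\log n$. Take $\gamma=\e/(4\log n)$ and apply Theorem~\ref{th:reg} with precision $\gamma$. The error in \eqref{eq:pop} is at most $\gamma+2\gamma\log n\le\e$.
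\end{proof}

The matrices in this algorithm have entries of size $e^{\pm\Theta(1/\gamma)}$, and fast matrix multiplication uses subtraction. So the operation count does not directly give a running time on short machine words. The next theorem does.

\begin{theorem}\label{th:word}
There is an absolute constant $c>0$ with the following property. Fix $\alpha$, and let $n^{-c}\le\e<1$. For every $C\in[0,1]^{n\times n}$ and every $\PP$, a randomized algorithm on a RAM with $O(\log n)$-bit words computes an $\e$-solution of \eqref{eq:pop} with probability at least $1-\alpha$. It uses $\tO(1/\e^2)$ measures and time
\[
\tO\big(n^2/\e^{3/2}\big).
\]
If $C$ has at most $V$ distinct entries, the time is also $\tO(n^2\sqrt V/\e)$.
\end{theorem}

The proof occupies the next two subsections. The first reduces the problem to repeatedly listing the violated dual constraints along a slowly changing path. The second computes these lists.

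\subsection{Penalization of the Dual Problem}\label{sec:penal}

\textbf{The dual problem.}
Let $\gamma$ be the largest power of $1/2$ that is at most $\e/(8\log n)$. Round the entries of $C$ down to multiples of $\gamma$. This changes $W$ by at most $\gamma$ and does not increase the number of distinct entries. From now on $C$ is the rounded matrix, and $V\le1+1/\gamma$ is its number of distinct entries.

We apply Section~\ref{sec:general} with $Y=[-1,1]^{2n}$ and
\[
b_i((u,v),q)=u_i+\la q,v\ra-\gamma n^{-3/2}\sum_{i',j}e^{(u_{i'}+v_j-C_{i'j})/\gamma}.
\]
The resulting loss satisfies
\begin{equation}\label{eq:bias2}
-\gamma-\tfrac12\gamma\log n\le f(p,q)-W(p,q)\le-\gamma+\tfrac32\gamma\log n.
\end{equation}
For the lower bound, take optimal Kantorovich potentials $u\in[0,1]^n$, $v\in[-1,0]^n$ and subtract $\frac12\gamma\log n$ from $u$. For the upper bound, let $a=\max_{i,j}(u_i+v_j-C_{ij})$. Then $\la b,p\ra\le W(p,q)+a-\gamma n^{-3/2}e^{a/\gamma}$, and we maximize over $a$.

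Combining \eqref{eq:bias2}, the bound $-\log n\le h\le0$ and the rounding error, we see that the error in \eqref{eq:pop} exceeds the error in \eqref{eq:general} by at most $4\gamma\log n\le\e/2$.

Choose a power of two $m=\tO(1/\e^2)$ with $m\ge4/(\gamma\e)$, such that the first term in Theorem~\ref{th:saa}, for failure probability $\alpha/3$, is at most $\e/4$. Then $m\ge V$ and $m\ge\log n$. We may assume that $n$, and therefore $m$, exceeds any given constant. It then suffices to find $y$ with
\begin{equation}\label{eq:goal}
\Psi(y)-\Psi^*=O(m^{-4}\log m).
\end{equation}
Below, $m^{O(1)}$ always has an absolute exponent. We take $c$ so small that each of the finitely many such factors is at most $n^{0.1}$.

We view the triples $(k,i,j)$ as the \emph{edges} of $m$ disjoint copies of the complete bipartite graph between $n$ rows and $n$ columns. There are $2mn$ \emph{vertices}. For $y=(u_k,v_k)_{k\le m}$, the \emph{slack} of an edge is $s_{kij}(y)=C_{ij}-u_{ki}-v_{kj}\in[-2,3]$. An edge is \emph{heavy} at $y$ if its slack is at most $0$. We have
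\[
\Psi=\Psi_1+\gamma\mu,\qquad\mu(y)=\frac1{mn^{3/2}}\sum_{k,i,j}e^{-s_{kij}(y)/\gamma},
\]
where
\[
\Psi_1(y)=\gamma\log\sum_i\exp\Big(-\frac1{\gamma m}\sum_ku_{ki}\Big)-\frac1m\sum_k\la q_k,v_k\ra\in[-3,3].
\]
At the starting point $y^0=-\one$ we have $\mu(y^0)\le1$ and $\Psi(y^0)\le4$.

\medskip
\textbf{The barrier.}
Let $\ell(s)=-\log s$ for $s\ge\gamma$, and $\ell(s)=1-s/\gamma-\log\gamma$ for $s<\gamma$. This function is convex and decreasing, with $|\ell'|\le1/\gamma$, and $\ell'$ is $\gamma^{-2}$-Lipschitz. Put
\[
d=m^{12},\qquad\theta=\lceil\log_2(dn)\rceil.
\]
Let $Z$ be a list of $d$ independent uniform elements of $[n]$, called \emph{landmarks}. For a vertex $x$, let $s_{xz}$ be the slack of the edge from $x$ to the vertex with index $z$ on the other side of its copy. Define
\[
\phi_x^Z(y)=\frac1\theta\log\sum_{z\in Z}e^{\theta\ell(s_{xz}(y))},\qquad
\Phi(y)=\frac1{2mn}\sum_x\E_Z\phi_x^Z(y).
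\]
These functions are convex. Since $y^0$ maximizes every slack, it minimizes $\Phi$. On $Y^m$ we have $-\log3\le\Phi\le O(m)$. The inequalities $\phi_x^Z\le\log2+\max_z\ell(s_{xz})$ and $\ell(s)\le e^{-s/\gamma}-\log\gamma$ also give
\begin{equation}\label{eq:range}
\Phi(y)\le\log(2/\gamma)+dn^{-1/2}\mu(y).
\end{equation}
We measure movement by the convexity gap
\[
J(y,y')=\tfrac12\Phi(y)+\tfrac12\Phi(y')-\Phi\big(\tfrac12(y+y')\big)\ge0,
\]
and write $J_x^Z$ for the same quantity with $\phi_x^Z$ in place of $\Phi$.

\medskip
\textbf{The path.}
We perform $S=m^3$ stages of $I=m^2$ rounds each, so $N=m^5$ rounds in total. Put
\[
\delta=m^{-7},\qquad\eta=\frac{12\log m}S,\qquad\nu_r=m^{-8}e^{\eta r},\qquad H_r=\nu_r\Psi+\Phi\quad(0\le r\le S).
\]
In particular $\nu_S=m^4$. A round of Algorithm~\ref{alg:path} is \emph{successful} if line 5 reaches the stated precision.

\begin{algorithm}[ht]
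\caption{Path following with the landmark barrier}\label{alg:path}
\begin{algorithmic}[1]
\State $y^0\gets-\one$
\For{$t=1,\dots,N$}
\State List the heavy edges at $y^{t-1}$\Comment{Lemma~\ref{lm:ds}}
\State $r\gets\lceil t/I\rceil$, \quad $Y_t\gets(1-\frac1m)y^{t-1}+\frac1mY^m$
\State Find $y^t\in Y_t$ with $H_r(y^t)\le\min_{Y_t}H_r+\delta/m$\Comment{Lemma~\ref{lm:round}}
\EndFor
\Ensure $p(y^N)$
\end{algorithmic}
\end{algorithm}

Let $P$ be the least power of two that is at least $12\sqrt{m/V}\log m$. Then $12\log m\le P\le m$. The multiples of $N/P$, including $0$, are called \emph{checkpoints}. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two that divides $t$.

\begin{lemma}\label{lm:path}
If the first $t$ rounds are successful, then
\begin{equation}\label{eq:mass}
\mu(y^t)\le4m^2.
\end{equation}
If all rounds are successful, then $y^N$ satisfies \eqref{eq:goal}, and
\begin{equation}\label{eq:move}
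\sum_{t\le N\text{ not a checkpoint}}J(y^{t^-},y^t)=O\Big(\frac{\log^2m}P\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gap_r(y)=H_r(y)-\min_{Y^m}H_r$ and $\bar y_r=y^{rI}$. In stage $r$, convexity gives $\gap_r(y^t)\le(1-\frac1m)\gap_r(y^{t-1})+\delta/m$. Therefore
\begin{equation}\label{eq:contract}
\gap_r(y^t)\le(1-\tfrac1m)^{t-(r-1)I}\gap_r(\bar y_{r-1})+\delta.
\end{equation}

We show by induction that $\gap_r(\bar y_r)\le2\delta$. For $r=0$, the gap is at most $7\nu_0\le\delta$. Assume the claim for $r$, and take $r'>r$ with $\lambda=\nu_{r'}/\nu_r\le e$. Since $H_{r'}=\lambda H_r-(\lambda-1)\Phi$, every $y\in Y^m$ satisfies
\begin{equation}\label{eq:shift}
H_{r'}(\bar y_r)-H_{r'}(y)\le6\delta+(\lambda-1)\big(\Phi(y)-\Phi(\bar y_r)\big).
\end{equation}
In particular $\gap_{r+1}(\bar y_r)=O(m)$. As $I=m^2$, \eqref{eq:contract} proves the claim for $r+1$.

Taking $y=y^0$ in \eqref{eq:shift} and using \eqref{eq:contract}, we get $H_{r+1}(y^t)\le H_{r+1}(y^0)+7\delta$ throughout stage $r+1$. Since $y^0$ minimizes $\Phi$, it follows that $\Psi(y^t)\le4+7\delta/\nu_0=4+7m$. Thus $\mu(y^t)\le(7+7m)/\gamma\le4m^2$, which is \eqref{eq:mass}.

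A minimizer $y^*$ of $\Psi$ has $\mu(y^*)\le7/\gamma$. So \eqref{eq:range} shows that $\Phi(y^*)$ and $\Phi(y^N)$ are $O(\log m)$. The inequality $H_S(y^N)\le H_S(y^*)+2\delta$ now gives \eqref{eq:goal}.

It remains to prove \eqref{eq:move}. Let $l\le S/P$ be a power of two, so that $\eta l\le1$. Apply \eqref{eq:shift} with $r'=r+l$ and $y=\bar y_{r+l}$, and sum over $r=0,l,\dots,S-l$. The values of $\Phi$ telescope, and we obtain
\begin{equation}\label{eq:telescope}
\sum_{r=0,l,\dots,S-l}\gap_{r+l}(\bar y_r)\le8S\delta+O(\eta l\log m).
\end{equation}
Since $\Psi$ is convex, $J(y,y')\le\max\{\gap_r(y),\gap_r(y')\}$ for every $r$. We use this for two kinds of rounds.

Suppose first that $I$ does not divide $t$. Then $t^-$ and $t$ lie in one interval $[rI,(r+1)I]$, and \eqref{eq:contract} gives $J(y^{t^-},y^t)\le\gap_{r+1}(\bar y_r)+\delta$. By \eqref{eq:telescope} with $l=1$, these rounds contribute at most
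\[
I\big(9S\delta+O(\eta\log m)\big)=O(m^{-1}\log^2m).
\]
For every other non-checkpoint $t$, we have $t^-=rI$ and $t=(r+l)I$, where $l\le S/P$ is a power of two that divides $r$. Then $J(y^{t^-},y^t)\le\gap_{r+l}(\bar y_r)+2\delta$. Summing \eqref{eq:telescope} over $l$ bounds the contribution of these rounds by $O((S\delta+\eta S/P)\log m)=O(P^{-1}\log^2m)$.
\end{proof}

The next lemma shows that a round is cheap once the heavy edges are known.

\begin{lemma}\label{lm:round}
Suppose that $\mu(y^{t-1})\le4m^2$ and that the heavy edges at $y^{t-1}$ are given. Then line 5 of Algorithm~\ref{alg:path} can be executed in time $n^{7/4}m^{O(1)}$, with failure probability at most $m^{-6}$.
\end{lemma}

\begin{proof}
There are at most $mn^{3/2}\mu(y^{t-1})$ listed edges. On the box $Y_t$, each slack is within $4/m\le\gamma$ of its value at $y^{t-1}$. So on this box $\mu=O(m^2)$, and each unlisted edge has $e^{-s/\gamma}\le e$. Along any direction of $\ell_\infty$-norm $1$, the derivative of $H_r$ is Lipschitz on $Y_t$ with constant
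\[
\nu_r\,O(m^2)/\gamma+4(1+\theta)/\gamma^2=m^{O(1)}.
\]

We estimate $\nabla H_r$ at a point of $Y_t$ as follows. The gradient of $\Psi_1$ and the contributions of the listed edges to $\nabla(\gamma\mu)$ are computed directly. The contribution of the unlisted edges is estimated without bias from $\lceil mn^{7/4}\rceil$ independent uniform edges. The expected squared $\ell_2$-error is at most
\[
2n^{1/4}(mn^{3/2})^{-2}\sum_{\text{unlisted}}e^{-2s/\gamma}\le\frac{2e\,\mu}{mn^{5/4}}.
\]
To estimate $\nabla\Phi$, we draw $\lceil n^{1/4}\rceil$ lists $Z$ for each vertex, all independently. Since $\|\nabla\phi_x^Z\|_2\le2/\gamma$, the expected squared $\ell_2$-error is at most $2/(\gamma^2mn^{5/4})$. The dimension is $2mn$. By the Cauchy--Schwarz inequality, our estimate of $\nabla H_r$ has expected $\ell_1$-error at most $n^{-1/8}m^{O(1)}$.

Now run the Frank--Wolfe method on $Y_t$, starting at $y^{t-1}$. Each step moves a fraction $\tau$ of the way to a corner of $Y_t$ that minimizes the estimated linear function. The expected optimality gaps $G_j$ satisfy $G_0\le m^{O(1)}$ and
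\[
G_{j+1}\le(1-\tau)G_j+\tau n^{-1/8}m^{O(1)}+\tau^2m^{O(1)}.
\]
Take $\tau$ to be a sufficiently large fixed power of $1/m$. After $m^{O(1)}$ steps we have $G_j\le m^{-14}$. By Markov's inequality, the gap exceeds $\delta/m=m^{-8}$ with probability at most $m^{-6}$.

We compute normalized exponentials after subtracting the largest exponent. Then all numbers in this procedure are bounded by a polynomial in $n$. Sufficiently small inverse-polynomial absolute errors, with the iterates rounded into $Y_t$, are absorbed by the middle term of the recursion. Hence $O(\log n)$ bits suffice.
\end{proof}

\subsection{Listing the Heavy Edges}

\begin{lemma}\label{lm:ds}
There is a randomized data structure that receives points $y^0,\dots,y^N\in Y^m$ with $O(\log n)$-bit coordinates one at a time, and always returns the exact set of heavy edges at the current point. For every fixed sequence satisfying \eqref{eq:mass} and \eqref{eq:move}, its expected total time is
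\[
\tO\big(PVn^2+mn^2/P\big).
\]
\end{lemma}

\begin{proof}
Draw one landmark list $Z$, used for all vertices and rounds. A superscript $t$ denotes a value at $y^t$. The \emph{ancestors} of a non-checkpoint $t$ are $t^-,(t^-)^-,\dots$, down to the last checkpoint before $t$. There are at most $D=\log_2N$ of them. A checkpoint has no ancestors.

\medskip
\emph{Step 1: anchors.}
Call a vertex $x$ \emph{crowded} at time $t$ if $\min_{z\in Z}s^t_{xz}<40\gamma$. For every other vertex, define
\[
\rho_x^t=e^{-\phi_x^Z(y^t)}=\Big(\sum_{z\in Z}(s_{xz}^t)^{-\theta}\Big)^{-1/\theta},\qquad w_{xz}^t=(\rho_x^t/s_{xz}^t)^\theta.
\]
The weights $w^t_{xz}$ sum to $1$ over $z\in Z$. Since $d^{1/\theta}\le2$,
\begin{equation}\label{eq:rho}
20\gamma\le\rho_x^t\le\min_{z\in Z}s_{xz}^t.
\end{equation}
Draw an \emph{anchor} $z_t(x)\in Z$ with probabilities $w_{xz}^t$, independently for all $x$ and $t$.

A vertex becomes \emph{exceptional}, permanently, as soon as it is crowded or its anchor $z$ has $s_{xz}^t>2\rho_x^t$. In every round we inspect all edges at exceptional vertices. By \eqref{eq:mass}, there are $O(m^3n^{3/2})$ edges of slack below $40\gamma$. So the expected number of crowded vertices in a round is $O(dm^3\sqrt n)$. The second event has probability at most $d2^{-\theta}\le1/n$ per vertex and round. Thus the expected number of exceptional vertices is $\sqrt n\,m^{O(1)}$, and their total cost is $n^{3/2}m^{O(1)}$.

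\medskip
\emph{Step 2: flags.}
Put $\beta=\theta^{-1}\log(1+\frac1{100D})$. At a non-checkpoint $t$, we \emph{flag} a non-exceptional vertex $x$ if, for some ancestor $\sigma$ of $t$, the anchor $z=z_\sigma(x)$ satisfies both $w_{xz}^{t^-}\ge\frac12w_{xz}^\sigma$ and
\begin{equation}\label{eq:flag}
\max\Big\{\big|\log(s_{xz}^t/s_{xz}^{t^-})\big|,\ \big|\log(\rho_x^t/\rho_x^{t^-})\big|\Big\}>\beta.
\end{equation}
After taking $\theta$-th powers, these tests and the anchor probabilities involve only rationals of $m^{O(1)}$ bits. They can therefore be handled exactly, in total expected time $nm^{O(1)}$.

We claim that the total number $\mathcal F$ of flags satisfies
\begin{equation}\label{eq:flags}
\E\mathcal F=\tO(mn/P).
\end{equation}
Fix $Z$, $t$, and a vertex $x$ that has not been crowded up to time $t$. Write $w_z=w_{xz}^{t^-}$ and $w_z'=w_{xz}^t$. Let $\xi_z=\log(s_{xz}^t/s_{xz}^{t^-})$ and $\chi=\log(\rho_x^t/\rho_x^{t^-})$. Slacks are affine in $y$, so $J_x^Z=J_x^Z(y^{t^-},y^t)$ satisfies
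\[
e^{-\theta J_x^Z}=\sum_{z\in Z}\frac{\sqrt{w_zw_z'}}{\cosh^\theta(\xi_z/2)}.
\]
Consequently,
\[
\theta J_x^Z\ge1-e^{-\theta J_x^Z}\ge\sum_{z\in Z}\Big[\frac{w_z+w_z'}2-\frac{\sqrt{w_zw_z'}}{\cosh(\xi_z/2)}\Big].
\]
Each bracket is at least $\frac12(\sqrt{w_z}-\sqrt{w_z'})^2$. Minimizing over $w_z'$ shows that it is also at least $\frac12w_z\tanh^2(\xi_z/2)$.

If $z$ satisfies \eqref{eq:flag}, then $|\xi_z|>\beta/2$ or $|\chi-\xi_z|>\beta/2$. Since $w_z'/w_z=e^{\theta(\chi-\xi_z)}$, the bracket is $\Omega(\beta^2w_z)$ in both cases. So the landmarks satisfying \eqref{eq:flag} have total $w$-weight $O(\theta\beta^{-2}J_x^Z)$. Because of the condition $w_z\ge\frac12w_{xz}^\sigma$, a given ancestor causes a flag with probability at most twice this weight. Summing over ancestors, vertices and rounds, averaging over $Z$, and applying \eqref{eq:move} proves \eqref{eq:flags}.

Now let $\sigma$ be $t$ or an ancestor of $t$. Call $x$ \emph{steady on $(\sigma,t]$} if it is not exceptional at time $t$ and has no flag in $(\sigma,t]$. For such $x$ and $z=z_\sigma(x)$, follow the chain of ancestors from $\sigma$ to $t$. By induction, each link changes $\log s_{xz}$ and $\log\rho_x$ by at most $\beta$. Indeed, the earlier links change $w_{xz}$ by a factor of at most $e^{2\theta D\beta}<2$, so a larger change would cause a flag. Since $D\beta\le1/100$ and $s_{xz}^\sigma\le2\rho_x^\sigma$, we obtain
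\begin{equation}\label{eq:steady}
|s_{xz}^t-s_{xz}^\sigma|\le\rho_x^\sigma/40,\qquad\rho_x^t\ge0.99\,\rho_x^\sigma.
\end{equation}

\medskip
\emph{Step 3: blocks.}
At each time $\sigma$ and in each copy, classify the non-exceptional rows by the pair $(z_\sigma(x),\lfloor\log_2\rho_x^\sigma\rfloor)$. There are at most $dm$ classes. Split them into at most $2dm$ \emph{cells} of size at most $B=\lceil n/(dm)\rceil$. Note that $2dmB\le4n$. Do the same for the columns. A \emph{block} is the set of edges between a row cell and a column cell of one copy.

We omit the copy index. Round $u^\sigma$ and $v^\sigma$ to the nearest multiples $\tilde u$ and $\tilde v$ of $\gamma$, and give the edge $(i,j)$ the \emph{key} $\tilde s_{ij}=C_{ij}-\tilde u_i-\tilde v_j$. Then $|\tilde s_{ij}-s_{ij}^\sigma|\le\gamma$.

Fix a block. Let the column $z$ be the anchor of its rows, and let the row $z'$ be the anchor of its columns. Let $\bar\rho$ be the largest $\rho_x^\sigma$ over its vertices. Every edge $(i,j)$ of the block has $\bar\rho\le2\max\{\rho_i^\sigma,\rho_j^\sigma\}$. Writing $\Delta s=s^t-s^\sigma$, we have the identity
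\[
\Delta s_{ij}=\Delta s_{iz}+\Delta s_{z'j}-\Delta s_{z'z}.
\]
If $i$ and $j$ are steady on $(\sigma,t]$, then \eqref{eq:steady} and \eqref{eq:rho} give
\[
|s_{ij}^t-(\tilde s_{ij}-\Delta s_{z'z})|\le\bar\rho/20+\gamma\le\bar\rho/10.
\]

Define the \emph{threshold} of the block at time $t$ as $\Delta s_{z'z}+\bar\rho/10$. Call an edge \emph{short} at time $t$ if its slack is less than $\min_{z\in Z}s_{xz}^t$ for one of its endpoints $x$. For an edge with steady endpoints, we conclude:
\begin{enumerate}
\item[(i)] If it is heavy at $y^t$, then its key is at most the threshold.
\item[(ii)] If its key is at most the threshold, then $s_{ij}^t\le\bar\rho/5<\max\{\rho_i^t,\rho_j^t\}$, so it is short by \eqref{eq:rho}.
\end{enumerate}
A uniform edge at $x$ has smaller slack than $d$ other independent uniform edges at $x$ with probability at most $1/(d+1)$. So the expected number of short edges in a round is at most $2mn^2/d$.

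\medskip
\emph{Step 4: queues.}
Each block created at time $\sigma$ has a priority queue ordered by key. If $\sigma$ is not a checkpoint, the queue holds those edges of the block that have an endpoint flagged in $(\sigma^-,\sigma]$. If $\sigma$ is a checkpoint, the queue represents all edges of the block, in the implicit form given in Step 5.

At time $t$, we query all queues created at times $\sigma$ such that $\sigma=t$ or $\sigma$ is an ancestor of $t$. A query extracts all edges whose key is at most the threshold. It discards those with an endpoint that is not steady on $(\sigma,t]$; for fixed $\sigma$, such an endpoint never becomes steady again. It tests the other edges for heaviness and puts them back.

This finds every heavy edge with non-exceptional endpoints. To see this, note that the intervals $(\sigma^-,\sigma]$ for the queried non-checkpoints $\sigma$ partition the time since the last checkpoint. Choose the $\sigma$ whose interval contains the latest flag of either endpoint. If there is no such flag, choose the checkpoint. The edge belongs to a queue of time $\sigma$, and both endpoints are steady on $(\sigma,t]$, so (i) applies.

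Each time lies in at most $D$ intervals $(\sigma^-,\sigma]$ of non-checkpoints. By \eqref{eq:flags}, building the non-checkpoint queues therefore costs $\tO(nD\,\E\mathcal F)=\tO(mn^2/P)$ in expectation. Discards are charged to the original insertions. By (ii), the edges that are put back are short, so they cost $\tO(ND\cdot mn^2/d)=\tO(n^2)$ in total.

\medskip
\emph{Step 5: implicit queues at checkpoints.}
In each block, mark every edge independently with probability $\sqrt d/B$. The marked edges can be generated by random skips, in expected time $nm^{O(1)}$ over all blocks. Scan them in order of increasing key, with a fixed rule for ties, and build a matching greedily. For a vertex $x$ of the block, let $a_x$ be the key of its matching edge, or $\infty$ if $x$ is unmatched. Call an edge \emph{free} if
\begin{equation}\label{eq:free}
\tilde s_{ij}<\min\{a_i,a_j\}.
\end{equation}

Initially the queue contains just the free edges. Before a query, we \emph{open} every matching edge whose key is at most the threshold, unless it is already open. Opening inserts all edges of the block at its two endpoints, at most $2B$ of them. By \eqref{eq:free}, every edge whose key is at most the threshold has then been inserted. So Step 4 remains correct. An edge is inserted at most three times in this way, which affects only constants.

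By (ii), an edge that is opened has a non-steady endpoint or is short. A vertex lies in at most $2dm$ blocks and meets at most one matching edge in each. So each non-steady vertex causes at most $2dm\cdot2B\le8n$ insertions per checkpoint. In expectation, the total over all checkpoints is $O(n\,\E\mathcal F)+n^{3/2}m^{O(1)}$. Given the landmarks and anchors, the marks do not affect which edges are short. So short marked edges cause, in expectation, at most
\[
N\cdot2B\cdot\frac{\sqrt d}B\cdot\frac{2mn^2}d=4n^2
\]
insertions.

\medskip
\emph{Step 6: finding the free edges.}
First we count them. Reveal the marks of a block in the order of the keys. A free edge has both endpoints unmatched when its turn comes. Every edge in this situation joins the matching with probability $\sqrt d/B$, and the matching has at most $B$ edges. So the expected number of free edges in a block is at most $B^2/\sqrt d$. Over all blocks of all copies, it is at most $16mn^2/\sqrt d$.

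Now fix one of the $V$ values $\bar c$ taken by $C$. In each block, group the rows by the pair $(\tilde u_i,a_i)$. Both entries are bounded multiples of $\gamma$, or infinite, so there are $O(\gamma^{-2})$ groups. Within a group, the condition
\[
\bar c-\tilde u_i-\tilde v_j<\min\{a_i,a_j\}
\]
depends only on $j$. The pairs that satisfy it thus form a product of a row set and a column set. All blocks of all copies give $R=m^{O(1)}\le n^{0.1}$ such products.

Let $A\in\{0,1\}^{n\times R}$ and $A'\in\{0,1\}^{R\times n}$ be the indicator matrices of these row sets and column sets. A pair $(i,j)$ with $C_{ij}=\bar c$ is free in some copy if and only if $(AA')_{ij}>0$. By Theorem~\ref{th:copp}, we find these pairs for all values $\bar c$ in time $\tO(Vn^2)$. For each pair found, we test \eqref{eq:free} in all $m$ copies. The expected cost of these tests is $O(m^2n^2/\sqrt d)=O(n^2)$.

Thus the $P+1$ checkpoints cost $\tO(PVn^2)$. The remaining bookkeeping, which forms the cells, computes the thresholds and scans the matchings, costs $nm^{O(1)}$. Adding the costs of all steps proves the lemma.
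\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:word}]
Run Algorithm~\ref{alg:path}, using independent random bits for Lemmas~\ref{lm:round} and~\ref{lm:ds}. The data structure always returns the exact set of heavy edges, which we sort. So the sequence $(y^t)$ does not depend on the random bits of the data structure, and we may condition on this sequence when applying Lemma~\ref{lm:ds}.

By Lemmas~\ref{lm:path} and~\ref{lm:round}, all rounds are successful with probability at least $1-Nm^{-6}\ge1-\alpha/3$. In that case \eqref{eq:goal}, \eqref{eq:mass} and \eqref{eq:move} hold, and the expected running time is
\[
\tO\big(PVn^2+mn^2/P\big)+n^{7/4}m^{O(1)}=\tO\big(n^2\sqrt{mV}\big).
\]
We stop the algorithm if it exceeds $3/\alpha$ times this bound, which adds at most $\alpha/3$ to the failure probability. The event of Theorem~\ref{th:saa} fails with probability at most $\alpha/3$. If none of these failures occurs, then $p(y^N)$ is an $\e$-solution, as shown in Section~\ref{sec:penal}. Finally, $m=\tO(1/\e^2)$ and $V=\tO(1/\e)$.
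\end{proof}

\subsection{Comparison of the SA and the SAA}

Table~\ref{tab:unreg} collects the bounds for problem \eqref{eq:pop}, for fixed $\alpha$.

\begin{table}[ht]
\centering
\caption{Total complexity for problem \eqref{eq:pop}.}\label{tab:unreg}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm&Range&Complexity\\
\midrule
Mirror descent (SA) \cite{dvinskikh}&all $\e$&$\tO(n^3/\e^2)$\\
The same, with the OT solver of \cite{brand}&all $\e$&$\tO(n^2/\e^2)$\\
Accelerated IBP (SAA) \cite{dvinskikh}&all $\e$&$\tO(n^4/\e^4)$\\
Penalized SAA \cite{dvinskikh}, with the solver of \cite{dt}&all $\e$&$\tO(n^2/\e^5)$\\
\midrule
Theorem~\ref{th:arith} (SAA), ordinary products&all $\e$&$\tO(n^2/\e^3)$\\
Theorem~\ref{th:arith} (SAA) with \eqref{eq:mmnew}&$\e\ge n^{-1/4}$&$n^{2+o(1)}/\e$\\
Theorem~\ref{th:word} (SAA), $O(\log n)$-bit words&$\e\ge n^{-c}$&$\tO(n^2/\e^{3/2})$\\
\bottomrule
\end{tabular}
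\end{table}

Write $\e=n^{-a}$ with $a>0$. The SA bound \eqref{eq:baseline} has exponent $2+2a$ in $n$. By \eqref{eq:mmnew}, the exponent in Theorem~\ref{th:arith} is $2+a$ for $a\le1/4$, and at most $1+3a+1/(8a)$ for $a\ge1/4$. It is strictly smaller than $2+2a$ whenever
\[
0<a<\frac{2+\sqrt2}4\approx0.853.
\]
If one uses only the published bounds \eqref{eq:mmold}, the exponent is $2+a$ for $a\le0.16$, and splitting the products into square blocks gives a strict improvement for all $a<0.628$. Either range contains the whole region $a<1/3$ in which the bounds of \cite{dvinskikh} favored the SAA. In these ranges, the SAA uses polynomially fewer operations than any method that spends $\Omega(n^2)$ operations on each sampled measure.

Two questions remain open. We do not know whether \eqref{eq:baseline} can be improved polynomially when $\e\le1/n$. We also do not know whether the bound $n^{2+o(1)}/\e$ can be reached with short words for all cost matrices. Theorem~\ref{th:word} reaches it when $C$ has $n^{o(1)}$ distinct entries.

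\end{document}
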